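# Turbo Message Passing with the Best-Rank-$r$ Denoiser: Sensitivity and Non-Convergence Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved turbo message passing (ITMP) algorithm of He, Ma and Yuan separates a low-rank matrix and a sparse matrix from compressive measurements. Its convergence has been studied through its mean square error (MSE). We ask whether the iterates converge when their MSE does. We show that if the best-rank-$r$ denoiser cuts through the bulk of the singular values, it turns an input perturbation of power $x$ into an output perturbation of power $(K+o(1))x\log(1/x)$, with $K$ explicit. We then give a necessary and sufficient condition for the iterates to converge in the large-system limit. If the rank fraction is overestimated, the condition fails at every nontrivial error level. The iterates then stay at a fixed positive distance from one another while the MSE converges, and no damping schedule brings them near a fixed point.

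## I. Introduction

High-dimensional data often consist of a low-rank component and sparse outliers, which robust principal component analysis aims to separate [2]. In the compressive version (CRPCA) [3], one observes
$$y=\mathcal A(L+S)+\boldsymbol n\in\mathbb R^m,$$
where $L\in\mathbb R^{n_1\times n_2}$ has low rank, $S$ is sparse and $m<n:=n_1n_2$.

He, Ma and Yuan [1] proposed ITMP, which passes extrinsic messages among a linear, a sparse and a low-rank module. In their experiments the last module keeps the $r$ largest singular values. They describe the MSE by a state evolution (SE) and give a sufficient condition for it to tend to zero.

When the MSE tends to zero, the iterates converge. With noise, or with too few measurements, the SE may instead approach a nonzero fixed point. This says only that the iterates approach a sphere around the truth. We determine whether they stop moving on that sphere. Our contributions are as follows.

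- **Contribution 1.** *(Sensitivity of the best-rank-$r$ denoiser)*: We compute its response to a small random perturbation. When the cut lies in the bulk, the gain diverges logarithmically.
- **Contribution 2.** *(Exact convergence condition)*: We characterize convergence of the iterates and find their limiting mutual distance when they do not converge.
- **Contribution 3.** *(A barrier for damping)*: In the unstable case, we bound the fixed-point residual away from zero, uniformly over all linear combinations of past messages.

Throughout, $n\to\infty$ before the iteration count grows. We make no claim about iteration counts that grow with $n$.

### A. Prior Work Related to Contribution 1

The Jacobian of a spectral denoiser is computed in [4]. Its normalized trace determines the MSE, and [1] shows by smoothing that this MSE has a limit for the best-rank-$r$ denoiser. Stability depends instead on the normalized trace of the squared Jacobian.

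Allez and Bouchaud [5] found a logarithmic divergence in the perturbation theory of bulk eigenspaces of symmetric matrices; see also [6]. Theorem 1 is a non-perturbative version of that effect for the truncated singular value decomposition.

### B. Prior Work Related to Contribution 2

Bolthausen [7] related convergence of an iteration for the Sherrington–Kirkpatrick model to the de Almeida–Thouless condition by tracking overlaps between iterates. We follow this idea. Takahashi and Kabashima [8] derived the corresponding instability for vector approximate message passing with mismatched separable denoisers. Takeuchi [9] proved convergence for Bayes-optimal ones. These works cover neither rank truncation nor two directly coupled nonlinear modules.

We need an SE for pairs of iterates, whereas the SE of [1] rests on assumptions about the iterates. Uncompressed alternations of entrywise and spectral denoisers are studied in [10], under a conjecture, and in [11]. We prove the version we need as a tool and claim no novelty for its method. It combines Haar conditioning [12] with graph expansions [13], [14]. Related freeness statements appear in [15], [16].

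### C. Prior Work Related to Contribution 3

Damping is the standard remedy for non-convergent message passing [17], and long-memory variants combine all past messages [9]. Our lower bound conditions on earlier messages. It is in the spirit of lower bounds for first-order methods [18] and of endogeny for recursive distributional equations [19].

### D. Organization and Notation

Section II describes the algorithm, Section III analyzes its modules, and Section IV treats convergence.

We use the normalized inner product $\langle X,Y\rangle=n^{-1}\operatorname{tr}XY^T$ and its norm $\|\cdot\|$. The symbol plim denotes a limit in probability as $n\to\infty$, and $X\simeq Y$ means $\operatorname{plim}\|X-Y\|=0$. The indices $\bullet,\circ$ range over $\{L,S\}$, with $X_L=L$ and $X_S=S$. Vector inequalities are coordinatewise.

For $R=U\Sigma V^T$ and $g(0)=0$, put $g(R)=\sqrt{n_2}\,Ug(\Sigma/\sqrt{n_2})V^T$. The best rank-$r$ approximation of $R$ is $[R]_r$.

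## II. Improved Turbo Message Passing for CRPCA

### A. System Model

**Assumption 1.** We have $n_1/n_2=\beta\in(0,1]$, $m/n\to\alpha\in(0,1)$ and $r/n_1\to\gamma\in(0,1)$. The following are independent.

1. The matrix $A$ of $\mathcal A$ consists of $m$ rows of a Haar orthogonal matrix.
2. The noise is $\mathcal N(0,\sigma_n^2I)$, with $\sigma_n\ge0$.
3. The entries of $S$ are i.i.d. zero-mean Bernoulli–Gaussian, with sparsity level in $(0,1)$ and power $P_S>0$.
4. The matrix $L$ is invariant under left and right rotations, with rank fraction tending to $\gamma_0\in(0,1)$. The eigenvalues of $LL^T/n_2$ are bounded. Their empirical law tends to $\nu$, where $\nu(\{0\})=1-\gamma_0$. We write $P_L$ for the mean of $\nu$.

Thus $\gamma_0$ is the true rank fraction and $\gamma$ is the one used by the algorithm.

### B. Details for the Denoisers

As in the experiments of [1], $\mathcal D_L(R)=[R]_r$ and $\mathcal D_S$ is the entrywise posterior mean. Let $R=X_\bullet+\sqrt v\,G$, where $G$ is an independent standard Gaussian matrix. The extrinsic denoiser is
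$$F_{\bullet,v}(R)=c_\bullet\big(\mathcal D_\bullet(R)-a_\bullet R\big),$$
$$a_\bullet(v)=\operatorname{plim}\frac{\langle\mathcal D_\bullet(R),G\rangle}{\sqrt v},\qquad c_\bullet(v)=\operatorname{plim}\frac{\langle\mathcal D_\bullet(R)-a_\bullet R,R\rangle}{\|\mathcal D_\bullet(R)-a_\bullet R\|^2}.$$
Its limiting MSE is denoted by $\phi(v)$ for $L$ and by $\varphi(v)$ for $S$.

### C. Overall Algorithm

Start from $L^0=S^0=0$. To include damping, let
$$\bar L^t=\sum_{s\le t}\theta_L^{t,s}L^s,\qquad \bar S^t=\sum_{s\le t}\theta_S^{t,s}S^s,$$
with arbitrary deterministic real weights summing to one. The iteration is
$$X^t=\bar L^t+\bar S^t+\alpha^{-1}\mathcal A^T\big(y-\mathcal A(\bar L^t+\bar S^t)\big),$$
$$L^{t+1}=F_{L,v_L^t}(X^t-\bar S^t),\qquad S^{t+1}=F_{S,v_S^t}(X^t-\bar L^t).$$

Let $\tau^t$ and $\bar\tau^t$ be the vectors of limiting MSEs of $(L^t,S^t)$ and $(\bar L^t,\bar S^t)$. They exist by Lemma 3. The input variances are
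$$v^t=M\bar\tau^t+\frac{\sigma_n^2}{\alpha}\mathbf 1,\qquad M=\begin{pmatrix}\kappa&\kappa+1\\ \kappa+1&\kappa\end{pmatrix},\qquad\kappa=\frac1\alpha-1.\tag{1}$$
We assume $v^t>0$, since otherwise recovery is already exact.

The algorithm of [1], with its coefficients at their limiting values, is the undamped case $\bar L^t=L^t$, $\bar S^t=S^t$. Its SE is (1) together with $\tau^{t+1}=(\phi(v_L^t),\varphi(v_S^t))$.

## III. Asymptotic Performance Analysis

### A. Preliminaries

Let $R,R'$ be observations of $X_\bullet$ whose Gaussian noises have variance $v$ and covariance $v-x$, where $0\le x\le2v$. Then $\frac12\|R-R'\|^2\to x$. Define the *distance transfer function*
$$V_\bullet(x;v)=\tfrac12\operatorname{plim}\|F_{\bullet,v}(R)-F_{\bullet,v}(R')\|^2.$$

**Lemma 1.** *Let $\tau$ be the limiting MSE of $F_{\bullet,v}$. There are $b_k\ge0$, with $\sum_{k\ge0}b_k=\tau\le P_\bullet$ and $b_0\ge\tau^2/P_\bullet$, such that*
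$$V_\bullet(x;v)=\sum_{k\ge1}b_k\big[1-(1-x/v)^k\big].\tag{2}$$
*For $x\le v$, this is also the limiting conditional variance of the output, given the signal and a Gaussian noise component of variance $v-x$. Moreover, $F_{\bullet,v}(X_\bullet+\sqrt v\,G)$ is continuous in $v>0$ in the limiting norm.*

*Proof.* See Appendix A-B.

Thus $V_\bullet(\cdot;v)$ is nondecreasing and concave on $[0,v]$. Its slope at zero is the *gain*
$$\chi_\bullet(v)=\lim_{x\downarrow0}V_\bullet(x;v)/x\in[0,\infty].$$

### B. Distance Transfer Function of the Sparse Denoiser

The scalar function $F_{S,v}$ is odd, Lipschitz and not affine. Hence $V_S$ is strictly increasing and strictly concave on $[0,v]$, and $\varphi>0$.

We have $a_S=\mathrm{mmse}(v)/v$ and $c_S=1/(1-a_S)$ by [1, Lemma 2]. Also $\mathbb E(\mathcal D_S')^2=\mathrm{mmse}'(v)$ by [20]. Therefore
$$\chi_S(v)=\frac{\mathrm{mmse}'(v)-a_S^2}{(1-a_S)^2}=\varphi'(v).$$
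For this module, the gain can be read off the SE.

### C. Distance Transfer Function of the Low-Rank Denoiser

Let $\mu_v$ be the limiting singular value law of $(L+\sqrt v\,G)/\sqrt{n_2}$. It has compact support and a bounded density $p_v$, continuous on $(0,\infty)$ [21], [22].

Choose the *cut* $\sigma^*>0$ with $\mu_v((\sigma^*,\infty))=\gamma$, and let $f(\sigma)=\sigma\mathbf 1\{\sigma>\sigma^*\}$. The cut is *in the bulk* if $p_v(\sigma^*)>0$. For independent $\sigma,\hat\sigma\sim\mu_v$, define
$$\mathcal E(g)=\frac\beta2\,\mathbb E\left[\Big(\frac{g(\sigma)-g(\hat\sigma)}{\sigma-\hat\sigma}\Big)^2+\Big(\frac{g(\sigma)+g(\hat\sigma)}{\sigma+\hat\sigma}\Big)^2\right]+(1-\beta)\,\mathbb E\frac{g(\sigma)^2}{\sigma^2}.$$

**Theorem 1 (Sensitivity).** *With the convention $0\cdot\infty=0$,*
$$\chi_L(v)=c_L^2\,\mathcal E(f-a_L\,\mathrm{id}).$$
*If the cut is in the bulk, put $K=\beta\big(\sigma^*p_v(\sigma^*)\big)^2$. Then, as $x\downarrow0$,*
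$$\tfrac12\operatorname{plim}\big\|[R]_r-[R']_r\big\|^2=(K+o(1))\,x\log\frac1x,\qquad V_L(x;v)=(c_L^2K+o(1))\,x\log\frac1x.$$
*In particular, a cut in the bulk gives $\chi_L=\infty$ unless $c_L=0$.*

*Proof.* See Appendix A-C.

Since $\mathcal E(f-a_L\mathrm{id})>0$, the function $V_L$ is strictly increasing on $[0,v]$ when $c_L\ne0$. When $c_L=0$, the module outputs zero and $\phi=P_L$. In both cases $\phi>0$, so $b_0>0$ for both modules.

**Lemma 2 (Position of the cut).** *The cut is in the bulk in each of the following cases.*

1. *$\gamma>\gamma_0$.*
2. *$\gamma=\gamma_0$ and $\beta(1-\gamma_0)v>\inf(\operatorname{supp}\nu\setminus\{0\})$.*
3. *$\nu$ has a density bounded below by a positive constant in a neighborhood of its $(1-\gamma)$-quantile.*

*Proof.* See Appendix A-D.

### D. SE for the Overall Algorithm

For each $\bullet$, let $N_\bullet^0,N_\bullet^1,\dots$ be centered jointly Gaussian matrices, i.i.d. across entries and independent of the signal. Put
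$$E_\bullet^0=-X_\bullet,\qquad E_\bullet^{t+1}=F_{\bullet,v_\bullet^t}(X_\bullet+N_\bullet^t)-X_\bullet,\qquad\bar E_\bullet^t=\sum_{s\le t}\theta_\bullet^{t,s}E_\bullet^s.$$
Define the entrywise covariances recursively by
$$\operatorname{Cov}(N_\bullet^s,N_\bullet^t)=\sum_\circ M_{\bullet\circ}\operatorname{plim}\langle\bar E_\circ^s,\bar E_\circ^t\rangle+\sigma_n^2/\alpha.\tag{3}$$

**Lemma 3 (SE for pairs of iterates).** *For all $s,t$, $\operatorname{plim}\langle L^s-L,L^t-L\rangle=\operatorname{plim}\langle E_L^s,E_L^t\rangle$, and likewise for $S$.*

*Proof.* See Appendix B.

## IV. Convergence Analysis of the Iterates

Let $\tau^*\ne0$ be a fixed point of the SE, with input variances $v^*$. Both coordinates of $v^*$, and hence of $\tau^*$, are positive. Define
$$\Lambda=\frac{\chi_L(v_L^*)}{1+\chi_L(v_L^*)}+\frac{\varphi'(v_S^*)}{1+\varphi'(v_S^*)},$$
where the first term is $1$ if $\chi_L=\infty$. Also define
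$$\Phi(\Delta)_\bullet=V_\bullet\big((M\Delta)_\bullet;v_\bullet^*\big),\qquad0\le\Delta\le\tau^*.$$

This map is continuous, monotone and concave, with $\Phi(0)=0$ and $\Phi(\tau^*)<\tau^*$. Its largest fixed point is $\Delta^*=\lim_k\Phi^k(\tau^*)$. Every $\Delta$ with $\Delta\le\Phi(\Delta)$ satisfies $\Delta\le\Delta^*$.

### A. Necessary and Sufficient Condition for Convergence

We say that the iterates *converge* if $\operatorname{plim}(\|L^t-L^s\|+\|S^t-S^s\|)\to0$ as $s,t\to\infty$. This forces $\tau^t$ to converge, and it holds when $\tau^t\to0$. The next theorem covers the remaining case.

**Theorem 2.** *Suppose that undamped ITMP has $\tau^t\to\tau^*\ne0$. Then*
$$\lim_{s,t\to\infty,\ s\ne t}\ \operatorname{plim}\big(\|L^t-L^s\|^2,\ \|S^t-S^s\|^2\big)=2\Delta^*.$$
*The iterates converge if and only if $\Lambda\le\alpha$. In particular, they do not converge if $\tau_L^*<P_L$ and the cut at $v_L^*$ is in the bulk.*

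**Remark 1.** In the unstable case, late iterates form a regular simplex, so they do not approach a cycle either. Their time average has limiting MSE $\tau^*-\Delta^*$, which improves on the SE fixed point.

**Remark 2.** The motion can be very small. If $\kappa\chi_S<1$, put $\eta=\kappa+(\kappa+1)^2\chi_S/(1-\kappa\chi_S)$. Then $x^*=(M\Delta^*)_L$ lies between $\kappa\Delta_L^*$ and $\eta\Delta_L^*$. Fix $\nu,\beta,\gamma,v_L^*$, with the cut in the bulk and $c_L\ne0$. Since $\Delta_L^*=V_L(x^*)$, Theorem 1 gives, as $\eta\to0$,
$$\exp\Big(-\frac{1+o(1)}{c_L^2K\kappa}\Big)\le\Delta_L^*\le\exp\Big(-\frac{1-o(1)}{c_L^2K\eta}\Big).$$
Weak feedback makes the instability exponentially small but does not remove it.

### B. A Barrier for Damping

Define the fixed-point residual
$$\varepsilon^t=\operatorname{plim}\big(\|L^{t+1}-\bar L^t\|+\|S^{t+1}-\bar S^t\|\big).$$

**Theorem 3.** *Let $\tau^*\ne0$ be an SE fixed point with $\Lambda>\alpha$. There is $\varepsilon_0>0$ such that, for all damping weights and all $t$,*
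$$|\bar\tau^t-\tau^*|\le\varepsilon_0\quad\Longrightarrow\quad\varepsilon^t\ge\varepsilon_0.$$

**Corollary 1 (Overestimated rank).** *Let $\gamma>\gamma_0$.*

1. *If undamped ITMP converges, then either $\tau^t\to0$ or $\operatorname{plim}\|L^t\|\to0$.*
2. *If $\sigma_n>0$ and $16\gamma(P_L+P_S+\sigma_n^2)<\alpha P_L$, then $\varepsilon^t$ is bounded away from zero, uniformly in $t$ and in the damping weights.*

### C. Proofs of Theorems 2 and 3

**Lemma 4.** *We have $\Delta^*\ne0$ if and only if $\Lambda>\alpha$. In that case:*

1. *There is $\Delta^\dagger\in[\Delta^*/2,\Delta^*]$ with $\Phi(\Delta^\dagger)>\Delta^\dagger$ in each nonzero coordinate of $\Delta^*$.*
2. *If $\Delta\ge\Phi(\Delta)$ and $\Delta\ge\lambda\Delta^*$ for some $\lambda>0$, then $\Delta\ge\Delta^*$.*

*Proof.* If $\chi_L=\infty$, then $\Lambda>\alpha$ and $\Phi(\epsilon,0)\ge(\epsilon,0)$ for small $\epsilon$, so $\Delta^*\ne0$.

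Otherwise let $u_\bullet=\chi_\bullet/(1+\chi_\bullet)$. Since $M=\alpha^{-1}\mathbf 1\mathbf 1^T-I$,
$$\chi_\bullet(Mu)_\bullet=u_\bullet+\chi_\bullet(\Lambda/\alpha-1).$$
So $\Lambda>\alpha$ gives $\Phi(\epsilon u)\ge\epsilon u$ for small $\epsilon$, and $\Delta^*\ne0$.

Conversely, suppose $\Delta^*\ne0$. Concavity gives $\Delta_\bullet^*\le\chi_\bullet(M\Delta^*)_\bullet$, that is, $\Delta_\bullet^*\le u_\bullet(\Delta_L^*+\Delta_S^*)/\alpha$. The inequality is strict for $S$, and summing gives $\Lambda>\alpha$.

When $\Delta^*\ne0$ we have $\Delta_S^*>0$, and $\Delta_L^*>0$ exactly when $V_L$ is strictly increasing. For $0<\lambda<1$, concavity gives $\Phi(\lambda\Delta^*)\ge\lambda\Delta^*$, strictly in the $S$ coordinate.

For part 1, slightly increase the $S$ coordinate of $\Delta^*/2$.

For part 2, take $\lambda$ maximal and suppose $\lambda<1$. Then $\Delta_S\ge\Phi(\lambda\Delta^*)_S>\lambda\Delta_S^*$. If $\Delta_L^*>0$, this gives $\Delta_L\ge\Phi(\Delta)_L>\lambda\Delta_L^*$ as well. In either case maximality is contradicted. ∎

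Let $\Phi_t$ be $\Phi$ with $v^t$ in place of $v^*$, defined on $[0,\bar\tau^t]$. Distances below refer to the limiting inner products of Lemma 3. Put
$$d_\bullet^{t,s}=\operatorname{dist}^2\big(\bar E_\bullet^t,\ \operatorname{span}(E_\bullet^0,\dots,E_\bullet^{s-1})\big).$$

**Lemma 5.** *For $0\le s\le t$,*
$$\operatorname{dist}^2\big(E_\bullet^{t+1},\operatorname{span}(E_\bullet^0,\dots,E_\bullet^s)\big)\ge\Phi_t(d^{t,s})_\bullet.$$

*Proof.* The matrices $E_\bullet^0,\dots,E_\bullet^s$ are functions of the signal and $N_\bullet^0,\dots,N_\bullet^{s-1}$. By (3), the conditional variance of $N_\bullet^t$ given these noises is at least
$$\min_\lambda\sum_\circ M_{\bullet\circ}\operatorname{plim}\Big\|\bar E_\circ^t-\sum_{j<s}\lambda_j\bar E_\circ^j\Big\|^2\ge(Md^{t,s})_\bullet.$$
The squared distance is at least the conditional variance of $E_\bullet^{t+1}$. Apply Lemma 1 and the monotonicity of $V_\bullet$. ∎

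*Proof of Theorem 3.* Take $\Delta^\dagger$ from Lemma 4. By continuity, choose $\varepsilon_0$ so that $|\bar\tau^t-\tau^*|\le\varepsilon_0$ implies $\bar\tau^t\ge\Delta^\dagger$ and
$$\sqrt{\Phi_t(\Delta^\dagger)_\bullet}-\varepsilon_0\ge\sqrt{\Delta_\bullet^\dagger}\quad\text{whenever }\Delta_\bullet^\dagger>0.$$
Suppose also that $\varepsilon^t<\varepsilon_0$. Lemma 5 and the triangle inequality give
$$\sqrt{d_\bullet^{t,s+1}}\ge\sqrt{\Phi_t(d^{t,s})_\bullet}-\varepsilon_0,\qquad0\le s\le t.$$
Since $d^{t,0}=\bar\tau^t\ge\Delta^\dagger$, induction on $s$ gives $d^{t,t+1}\ge\Delta^\dagger$. But $\bar E_\bullet^t$ lies in the span of $E_\bullet^0,\dots,E_\bullet^t$, so $d^{t,t+1}=0$. This is a contradiction. ∎

*Proof of Theorem 2.* Let $\Delta_\bullet^{s,t}=\frac12\operatorname{plim}\|E_\bullet^s-E_\bullet^t\|^2$. By (3) and Lemma 1,
$$\Delta_\bullet^{s+1,t+1}=V_\bullet\big(\min\{(M\Delta^{s,t})_\bullet,2v_\bullet^*\};v_\bullet^*\big)+o(1)\tag{4}$$
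as $s,t\to\infty$. Let $\overline\Delta$ and $\underline\Delta$ be the coordinatewise upper and lower limits over $s\ne t$.

*Step 1: upper bound.* Put $\lambda=\max_\bullet\overline\Delta_\bullet/\tau_\bullet^*\le2$ and suppose $\lambda>1$. For $x\le\lambda v_\bullet^*$, each bracket in (2) is at most $\lambda$. Then (4) gives $\overline\Delta_\bullet\le\lambda(\tau_\bullet^*-b_0)$ for both modules, which contradicts $b_0>0$. Thus $\overline\Delta\le\tau^*$.

Now (4) gives $\overline\Delta\le\Phi(\overline\Delta)$ and $\underline\Delta\ge\Phi(\underline\Delta)$. Hence $\overline\Delta\le\Delta^*$, which finishes the case $\Delta^*=0$.

*Step 2: lower bound.* Suppose $\Delta^*\ne0$ and let $D^t=d^{t,t}$. Without damping, Lemma 5 reads $D^{t+1}\ge\Phi_t(D^t)$. Since $D^0=(P_L,P_S)$, we have $D_S^t>0$ for all $t$. If $\Delta_L^*>0$, then $c_L(v_L^t)\ne0$ for large $t$, so eventually $D_L^t>0$ too.

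Choose $t_0$ large, so that $\Phi_t(\Delta^\dagger)\ge\Delta^\dagger$ for $t\ge t_0$. Choose $\lambda\in(0,1)$ with $D^{t_0}\ge\lambda\Delta^\dagger$. By concavity, $D^t\ge\lambda\Delta^\dagger$ for all $t\ge t_0$.

For $s<t$ we have $2\Delta^{s,t}\ge D^t$, so $\underline\Delta\ge\lambda\Delta^*/4$. Lemma 4 gives $\underline\Delta\ge\Delta^*$.

The criterion $\Lambda\le\alpha$ follows from Lemma 4. The last assertion follows from Theorem 1, because $\tau_L^*<P_L$ implies $c_L\ne0$. ∎

*Proof of Corollary 1.* By Lemma 2, the cut is always in the bulk. Convergence with $\tau^*\ne0$ therefore forces $c_L(v_L^*)=0$, which proves part 1.

For part 2, suppose the residual tends to zero along some sequence of weights and times. Since $\tau^{t+1}\le(P_L,P_S)$, the vectors $\bar\tau^t$ have a limit point $\tau^*\le(P_L,P_S)$. As $\sigma_n>0$, continuity shows that $\tau^*$ is a nonzero fixed point. By (1), $v=v_L^*$ satisfies $P_L+v\le(P_L+P_S+\sigma_n^2)/\alpha$.

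Let $N=\sqrt v\,G$, $R=L+N$ and $H=[R]_r-L$. Optimality of $[R]_r$ and $\operatorname{rank}H\le2r$ give
$$\tfrac12\|H\|^2\le\langle H,N\rangle\le\big(2\sqrt{2\gamma v}+o_P(1)\big)\|H\|.$$
Hence $a_L\le16\gamma$. Also $\langle[R]_r,R\rangle\ge\|R\|^2-\|N\|^2\to P_L$. The numerator of $c_L$ is thus at least $P_L-16\gamma(P_L+v)>0$. So $\chi_L=\infty$ and $\Lambda>\alpha$, contradicting Theorem 3. ∎

## V. Conclusions

Convergence of the SE does not imply convergence of ITMP. The iterates respond to the gain $\chi_L$, which is infinite when an active best-rank-$r$ module cuts through the bulk. We obtained the exact convergence condition, the limiting distance between iterates, and a lower bound that holds for every damping schedule. The behavior at iteration counts growing with the dimension remains open.

## Appendix A: Proofs Related to the Denoisers

### A. Useful Estimates

Let $g$ be smooth and odd, and let $\sigma_i$ be the singular values of $R/\sqrt{n_2}$. The Jacobian of $R\mapsto g(R)$ is symmetric [4]. Its eigenvalues are:

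- $(g(\sigma_i)\pm g(\sigma_j))/(\sigma_i\pm\sigma_j)$ for $i<j$;
- $g'(\sigma_i)$ for each $i$;
- $g(\sigma_i)/\sigma_i$, with multiplicity $n_2-n_1$.

For any Lipschitz $g$ with $g(0)=0$, the matrix map has the same Lipschitz constant [23].

Let $\zeta$ be a smooth monotone step, equal to $0$ below $-1$ and to $1$ above $1$. For $\epsilon<\sigma^*$, put $I_\epsilon=[\sigma^*-\epsilon,\sigma^*+\epsilon]$ and $f_\epsilon(\sigma)=\sigma\zeta((\sigma-\sigma^*)/\epsilon)$, extended to be odd.

Suppose the singular value law of $R/\sqrt{n_2}$ tends to $\mu_v$ together with its second moment. Then $r+o_P(n_1)$ of these values exceed $\sigma^*$, so
$$\operatorname{plim}\|[R]_r-f_\epsilon(R)\|^2\le C\mu_v(I_\epsilon)\le C\epsilon.\tag{5}$$
Singular values are 1-Lipschitz in the Frobenius norm, so $\|[R]_r-f_\epsilon(R)\|$ is $C/\epsilon$-Lipschitz in $R$. Therefore, for every $R'$,
$$\|[R]_r-[R']_r\|\le C\sqrt\epsilon+C\epsilon^{-1}\|R-R'\|+o_P(1).\tag{6}$$

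### B. Proof of Lemma 1

For $S$, all limits exist by the law of large numbers. For $L$, they exist by (5) and Lemma 6(b) below, with $L$ represented as in Appendix B-B. They are also limits of expectations, by uniform integrability.

Inequality (6) gives continuity of $\mathcal D_L$ in the noise variance and correlation. For $\mathcal D_S$, use dominated convergence. The denominator of $c_\bullet$ is positive because the denoiser is not linear. Hence $a_\bullet$, $c_\bullet$ and $F_{\bullet,v}$ are continuous.

Given the signal, expand the error $E$ in Hermite polynomials of $G$. Let $b_k^{(n)}$ be the mean squared norm of its degree-$k$ part. At noise correlation $\varrho$, two errors have mean inner product $\sum_kb_k^{(n)}\varrho^k$. These bounded power series converge pointwise, so their coefficients converge. Continuity at $\varrho=\pm1$ gives (2) and $\sum b_k=\tau$.

A conditional variance is half the mean squared distance between two conditionally independent copies. This gives the conditional variance statement.

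Finally, in the limit the output is the orthogonal projection of $X_\bullet$ onto $\mathcal D_\bullet(R)-a_\bullet R$. Thus $\operatorname{plim}\langle E,X_\bullet\rangle=-\tau$. Cauchy–Schwarz gives $\tau^2\le b_0P_\bullet\le\tau P_\bullet$. ∎

### C. Proof of Theorem 1

Fix any constant $a$, and put $g=f-a\,\mathrm{id}$ and $g_\epsilon=f_\epsilon-a\,\mathrm{id}$. Let $V$ and $V_\epsilon$ be the distance transfer functions of $[R]_r-aR$ and $g_\epsilon(R)$. Take $x\le v$. Conditional standard deviation is a seminorm bounded by the $L^2$ norm, so (5) gives
$$\big|\sqrt{V(x)}-\sqrt{V_\epsilon(x)}\big|\le C\sqrt{\mu_v(I_\epsilon)}.\tag{7}$$

*Step 1: divided differences.* Let $d(u)=\max(|u-\sigma^*|,\epsilon)$ and $\zeta_\epsilon(u)=\zeta((u-\sigma^*)/\epsilon)$. Order the arguments so that $d_1\le d_2\le d_3$. We claim that the first and second divided differences satisfy
$$|\zeta_\epsilon^{[1]}(u_1,u_2)|\le C/d_2,\qquad|\zeta_\epsilon^{[2]}(u_1,u_2,u_3)|\le C/(d_2d_3).\tag{8}$$

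If all arguments are within $2\epsilon$ of $\sigma^*$, use the derivative bounds. If all lie on one side of $I_\epsilon$, the differences vanish. Otherwise the farthest argument is at distance at least half its $d$-value from some other argument. Use that pair as the denominator in the recursive definition of the divided difference.

*Step 2: the smoothed denoiser.* The Hermite coefficients of $g_\epsilon(R)$ satisfy
$$\sum_kk\,b_k^{(n)}=\frac vn\,\mathbb E\|Dg_\epsilon\|_{\rm HS}^2\to v\,\mathcal E(g_\epsilon),\qquad\sum_kk(k-1)b_k^{(n)}=\frac{v^2}n\,\mathbb E\|D^2g_\epsilon\|_{\rm HS}^2.$$

Let $u_i$ be the eigenvalues of the symmetric dilation of $R/\sqrt{n_2}$, namely $\pm\sigma_i$ and zeros. The Daleckii–Krein formula [24] gives
$$\|D^2g_\epsilon\|_{\rm HS}^2\le Cn_2^{-1}\sum_{i,j,k}g_\epsilon^{[2]}(u_i,u_j,u_k)^2.$$
The limiting law $\bar\mu$ of the $u_i$ has compact support and satisfies $\bar\mu(d\le\delta)\le C\delta$. Integrating first over the nearest and the farthest argument,
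$$\iiint(d_2d_3)^{-2}\,d\bar\mu^{\otimes3}\le C\int d^{-2}\,d\bar\mu\le C/\epsilon.$$
The step at $-\sigma^*$ is treated identically. By (8) and the Leibniz rule, $\limsup_n\sum_kk(k-1)b_k^{(n)}\le C/\epsilon$.

For $q\in[0,1]$ we have $kq-\binom k2q^2\le1-(1-q)^k\le kq$. Hence
$$x\,\mathcal E(g_\epsilon)-Cx^2/\epsilon\le V_\epsilon(x)\le x\,\mathcal E(g_\epsilon).\tag{9}$$

*Step 3: choice of scale.* Let $\mathcal E_\epsilon$ be the integral $\mathcal E(g)$ restricted to arguments outside $I_\epsilon$. Then $\mathcal E_\epsilon\uparrow\mathcal E(g)$ as $\epsilon\downarrow0$. By (8),
$$\mathcal E(g_\epsilon)=\mathcal E_\epsilon+O\big(\mu_v(I_\epsilon)/\epsilon\big).\tag{10}$$

If $p_v(\sigma^*)=0$, then $\mu_v(I_\epsilon)=o(\epsilon)$. Take $\epsilon=Tx$ in (7), (9) and (10). Letting $x\to0$ and then $T\to\infty$ gives $V(x)/x\to\mathcal E(g)$.

If $p_v(\sigma^*)>0$, only pairs on opposite sides of the cut give an unbounded contribution. By continuity of $p_v$,
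$$\mathcal E_\epsilon=\beta\iint_{\substack{\sigma>\sigma^*+\epsilon\\ \hat\sigma<\sigma^*-\epsilon}}\Big(\frac{\sigma}{\sigma-\hat\sigma}-a\Big)^2d\mu_v\,d\mu_v+O(1)=(K+o(1))\log\frac1\epsilon.$$
Taking $\epsilon=x$ gives $\sqrt{V(x)/x}=\sqrt{\mathcal E_x}+O(1)$.

Apply these conclusions with $a=0$ and with $a=a_L$. ∎

### D. Proof of Lemma 2

In this proof, $m(z)=\int(\sigma^2-z)^{-1}d\mu_v$ for $\operatorname{Im}z>0$. Put $b=1+v\beta m$ and $w=b^2z-v(1-\beta)b$. By [21],
$$\frac mb=\int\frac{d\nu(\lambda)}{\lambda-w}.\tag{11}$$
By [22], $m$ extends continuously to $\mathbb R\setminus\{0\}$.

Since $\operatorname{Im}(m/b)=\operatorname{Im}m/|b|^2>0$, we have $\operatorname{Im}w>0$. If $\operatorname{Re}b=0$, the definition of $w$ would give $\operatorname{Im}w<0$. As $b\to1$ at infinity, $\operatorname{Re}b>0$ throughout the upper half-plane.

Write (11) as $m=\int(\lambda/b-bz+v(1-\beta))^{-1}d\nu$. Take imaginary parts on the line $\operatorname{Re}z=x:=(\sigma^*)^2$, and use $\operatorname{Im}(bz)\ge x\operatorname{Im}b$. This gives
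$$v\beta\int\frac{\lambda+x|b|^2}{|\lambda-w|^2}\,d\nu\le1.\tag{12}$$

Suppose $p_v(\sigma^*)=0$. As $z\to x$ along this line, $m,b,w$ have real limits $m_0,b_0,w_0$.

We claim $b_0>0$. Suppose $b_0=0$. The atom of $\nu$ at zero contributes $(1-\gamma_0)/(v(1-\beta)-bz)$ to $m$. This is bounded by (12), so its limit is positive. The interval $(0,\delta]$ contributes $O(\nu((0,\delta])^{1/2})$, by (12) and Cauchy–Schwarz. The rest tends to zero. Hence $m_0>0$, contradicting $b_0=0$.

By (12) and Fatou's lemma, $\int(\lambda-w_0)^{-2}d\nu<\infty$. In particular, $w_0$ is not an atom of $\nu$. Next,
$$\int\log(\sigma^2-z)\,d\mu_v=\int\log(\lambda-w)\,d\nu+v\beta zm^2-\frac{1-\beta}\beta(b-1-\log b).$$
Indeed, both sides have derivative $-m$ by (11), and their difference vanishes at $i\infty$. Taking imaginary parts as $z\to x$ gives
$$1-\gamma=\nu((-\infty,w_0)).$$

The right side is either $0$ or at least $1-\gamma_0$, which is impossible in case 1.

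In case 2, it forces $0<w_0\le\inf(\operatorname{supp}\nu\setminus\{0\})$. But (12) and $xb_0^2\ge w_0$ give $w_0\ge v\beta(1-\gamma_0)$, a contradiction.

In case 3, $w_0$ is the stated quantile, which contradicts the finiteness of $\int(\lambda-w_0)^{-2}d\nu$. ∎

## Appendix B: Proofs Related to the State Evolution

### A. Useful Lemma

Let $Z^0,\dots,Z^J$ be standard Gaussian matrices, independent of each other and of $S$. Put $\xi_{ij}=(S_{ij},Z_{ij}^0,\dots,Z_{ij}^J)$.

A *diagram* is a simple bipartite graph on row and column vertices, with two roots. Each edge $e$ carries a centered polynomial $h_e(\xi)$. We define two kinds recursively.

- A *block* has a row root and a column root. It is the parallel composition of $j\ge0$ chains of odd length at least three, and possibly an edge joining the roots. That edge is required if $j<2$.
- A *chain* of length $k$ consists of $k$ blocks glued in series. The glued roots are its *junctions*.

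Three facts follow by induction. Every non-root vertex lies on a simple path between the roots. Only junctions separate the roots of a chain. A chain of length at least two remains connected when its roots are removed.

For a diagram $\Gamma$ with $q$ non-root vertices, set
$$Y_\Gamma(i,j)=n_2^{-q/2}\sum_\pi\prod_eh_e(\xi_{\pi(e)}).$$
The sum is over injective labelings by rows and columns that send the roots to $i,j$.

Let $\mathcal P$ be the closed span of the block matrices. Let $\mathcal C$ be the closed span of the chains of odd length at least three. Closure means approximation within every fixed $\epsilon$ in $\|\cdot\|$, with probability tending to one.

**Lemma 6.** *Inner products on $\mathcal P+\mathcal C$ have deterministic limits, and $\mathcal P\perp\mathcal C$ in the limit. Moreover:*

*(a) For $C_1,\dots,C_k\in\mathcal C$, the empirical law of the entries of $(\xi,C_1,\dots,C_k)$ converges, with second moments, to that of $(\xi,g)$. Here $g$ is centered Gaussian and independent of $\xi$. If $h$ is Lipschitz, $\mathbb Eh(\xi,g)=0$ and $\mathbb E[h(\xi,g)g]=0$, then $h(\xi,C_1,\dots,C_k)\in\mathcal P$.*

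*(b) Let $P_1,\dots,P_k\in\mathcal P$. Every matrix obtained from them by linear combinations, Lipschitz spectral functions and closure lies in $\operatorname{span}(P_1,\dots,P_k)+\mathcal C$. Limiting inner products of such matrices are unchanged if the $P_j$ are replaced by jointly Gaussian matrices with the same limiting Gram matrix.*

*Proof.* To multiply two diagram sums, group the terms by which vertices coincide. On each doubled edge write $hh'=\mathbb E[hh']+(hh'-\mathbb E[hh'])$, deleting the edge in the first term.

This gives finitely many injective sums with centered labels. Such a sum, with $p$ non-isolated and $q$ isolated summed vertices, has $L^2$ norm $O(n_2^{p/2+q})$. The reason is that two labelings are correlated only if they use the same edges. By hypercontractivity, the same bound holds in every fixed $L^k$.

After normalization, an unshared non-root vertex has weight $1$. A shared non-root vertex has weight $1$ if it becomes isolated, and $n_2^{-1/2}$ otherwise. Write $(\Gamma,\Gamma')=\lim\mathbb E\,Y_\Gamma(i,j)Y_{\Gamma'}(i,j)$.

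*Entrywise products.* In a leading term, every shared non-root vertex is isolated. The shared vertices therefore form whole components of each diagram with its roots removed.

Let $\Gamma$ be an odd chain of length at least three, and let $\Gamma'$ be a parallel composition of such chains $\Gamma_1,\dots,\Gamma_j$. Entrywise,
$$Y_\Gamma Y_{\Gamma'}=Y_{\Gamma\parallel\Gamma'}+\sum_l(\Gamma,\Gamma_l)\,Y_{\Gamma'\setminus\Gamma_l}+O(n_2^{-1/2}),$$
where the empty composition is the all-ones matrix. This is the recursion for Gaussian Wick products. Adding an edge between the roots multiplies by its label.

So the all-ones matrix corresponds to the constant, and the chains to the Gaussian variables $g_l$. The blocks correspond to all other products $h(\xi):\!g_1\cdots g_j\!:$, with $h$ centered or equal to $1$.

By the $L^2$ bound, the average entry of any nonempty diagram tends to zero. Hence all empirical moments converge to those of $(\xi,g)$. This proves the claims on inner products. Polynomials are dense in $L^2(\xi,g)$, so (a) follows by approximation.

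*Matrix products.* Let $\Gamma,\Gamma'$ be chains with roots $(i,o)$ and $(o,j)$. Consider the $(i,j)$ entry of $n_2^{-1/2}Y_\Gamma Y_{\Gamma'}$, first with $i,j$ distinct vertices.

The summed vertex $o$ has weight $n_2^{1/2}$ if isolated, and $1$ otherwise. A non-root vertex that coincides with the other diagram's outer root has weight $n_2^{-1/2}$. Call a vertex *penalized* if its weight is $n_2^{-1/2}$.

Suppose $o$ is not isolated. A leading term then has no penalized vertex. Every non-root vertex has a path to its outer root avoiding $o$, so none can be shared. The term is the concatenation of the two chains.

Suppose $o$ is isolated. Let $U$ be the set reached from $o$, along original edges, through isolated summed vertices. It has the same nonempty boundary in both chains, and every boundary vertex is penalized. A leading term therefore has one boundary vertex $u$ and no other penalized vertex.

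In each chain, $u$ must be a junction or the outer root, and the blocks between $o$ and $u$ cancel completely. The path argument excludes shared vertices beyond $u$.

If $i=j$, complete cancellation gives order $n_2^{1/2}$, and every other term is $O(1)$.

Put $\hat Y=Y/\sqrt{n_2}$. We have shown
$$\hat Y_\Gamma\hat Y_{\Gamma'}=\sum_{k\ge0}c_k\hat Y_{\Gamma_{(k)}}+\mathcal R,\qquad\|\mathcal R\|_F=O_P(1).\tag{13}$$
Here $\Gamma_{(k)}$ is the concatenation after cancelling $k$ pairs of blocks, and the empty chain is the identity. The coefficient $c_k$ is the product of the inner products of the cancelled pairs, times $\beta$ for each cancelled row junction (including $o$ if it is a row).

Start from $\|\hat Y_\Gamma\|_F=O_P(n_2^{1/2})$ and apply (13) to $\hat Y_\Gamma\hat Y_\Gamma^T$. Inductively, the Schatten $p$-norm of every chain is $O_P(n_2^{1/p})$ for $p=2,4,8,\dots$. Operator norms are thus $O_P(n_2^\epsilon)$, and the errors in (13) stay negligible under finitely many further products.

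Every alternating word in block matrices therefore reduces to chains and the identity, with coefficients depending only on $\beta$ and the Gram matrix. Nonempty even chains have zero trace. An odd word reduces to its own letters and chains of length at least three. Gaussian matrices are themselves single-edge blocks, so this proves (b) for polynomials.

The limiting singular value laws agree with the Gaussian ones, and so have compact support. Approximate Lipschitz spectral functions by odd polynomials, using convergence of all moments. Their Frobenius Lipschitz property then extends (b) to the closure. ∎

### B. Proof of Lemma 3

By invariance, we may give $L$ the singular vectors of $Z^0$. The Marchenko–Pastur law has no atoms, so matching quantiles makes $L$ a limit of Lipschitz spectral functions of $Z^0$.

Put $B=I-\alpha^{-1}A^TA$ and $U^t=\bar L^t+\bar S^t-L-S$. Identifying matrices with vectors, the error of the linear module is
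$$W^t=BU^t+\alpha^{-1}A^T\boldsymbol n.$$
By rotation invariance, $\alpha^{-1}A^T\boldsymbol n\simeq\sigma_n\alpha^{-1/2}Z^1$ for a suitable $Z^1$. We construct $Z^2,Z^3,\dots$ successively and prove the following by induction.

1. $L^t-L\in\mathbb RZ^0+\mathcal C$.
2. $S^t-S\in\mathcal P$, and it is asymptotically orthogonal to every $Z^j$.
3. $W^t$ is, up to $\simeq$, a deterministic combination of $Z^1,\dots,Z^{t+2}$, and
$$\operatorname{plim}\langle W^s,W^t\rangle=\kappa\operatorname{plim}\langle U^s,U^t\rangle+\sigma_n^2/\alpha.$$

Statements 1 and 2 hold at $t=0$. After proving statement 3 at a given time, we replace $W^t$ by its Gaussian approximation. By (6) and the Lipschitz property of $F_S$, this changes later iterates by $o_P(1)$.

*Linear module.* Write $U^t$ as a deterministic combination of the earlier $U^s$, plus a remainder $U'$ asymptotically orthogonal to them. If $U'\simeq0$, reveal nothing and take $Z^{t+2}$ independent. Otherwise reveal $BU'$.

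Let $\mathcal K$ be spanned by $A^T\boldsymbol n$ and the previously revealed pairs $(U',BU')$. It is invariant under $A^TA$. Given the past, $A^TA$ acts on $\mathcal K^\perp$ as a uniform projection of rank $m-O(1)$.

By statements 1–3, the nonzero spanning vectors of $\mathcal K$ have a nonsingular limiting Gram matrix, and the new $U'$ is asymptotically orthogonal to them. So $U'$ is within $o_P(1)$ of $\mathcal K^\perp$.

Since $n^{-1}\operatorname{tr}B\to0$ and $n^{-1}\operatorname{tr}B^2\to\kappa$, rotation invariance gives
$$BU'\simeq\sqrt\kappa\,\|U'\|\,Z^{t+2}.$$
Here $Z^{t+2}$ is built from the revealed vector and auxiliary randomness, and is independent of the past. This proves statement 3.

The input errors of the two denoisers are
$$N_L^t=W^t-(\bar S^t-S),\qquad N_S^t=W^t-(\bar L^t-L).$$
By statements 1–3, their limiting inner products satisfy (3).

*Low-rank module.* The matrices $N_L^s$ lie in $\mathcal P$ and are orthogonal to $Z^0$. By Lemma 6(b) and (5), the outputs have the limiting inner products of the Gaussian model, and
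$$L^{t+1}-L\in\operatorname{span}(Z^0,N_L^t)+\mathcal C.$$
The definition of $a_L$ removes the $N_L^t$ component. This gives statement 1.

*Sparse module.* By Lemma 6(a), the entries of the $N_S^s$ are asymptotically Gaussian and independent of $S$, jointly with the $Z^j$ and any elements of $\mathcal C$. The outputs therefore have the inner products of the Gaussian model.

The new error is centered by symmetry. It is uncorrelated with $N_S^t$ by the definition of $a_S$. By Gaussian regression, it is uncorrelated with all these Gaussian variables. Lemma 6(a) gives statement 2, which completes the induction. ∎
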